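# J+F: Jackknife+ with Forfeits for Predictive Inference Under Multistep Feedback Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose **J+F**, the **J**ackknife**+** with **F**orfeits, for predictive inference when covariates are chosen by a design algorithm that has seen earlier labels. Exactly valid conformal methods for this setting either withhold labels from the design or rerun it for every candidate value of the test label. J+F does neither. With $n$ observations collected in $T$ rounds, it uses at most $n$ leave-one-out fits and $nT$ further calls to the design. Its finite-sample coverage is at least $1-2\alpha$ for every label distribution, learner and known design, and a variant handles fully sequential designs. The proof extends the weighted tournament argument of Prinster, Liu and Saria to players who do not know one another's weights. For stable designs and learners, J+F is asymptotically equivalent to the oracle interval. We also prove that every black-box method must pay for an unstable design, and that a jackknife+ with uncorrected leave-one-out product weights can have coverage arbitrarily close to zero.

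## 1 Introduction

**Prediction under feedback** In protein design, active learning and bandit experiments, the labels seen so far determine which input is queried next. The test input then depends on the training labels, and the later training inputs depend on the earlier ones. This is *feedback covariate shift* (FCS), studied for one step by Fannjiang et al. (2022) and for many steps by Nair and Janson (2023) and Prinster et al. (2024).

**Coverage** Given $Z_i=(X_i,Y_i)$ for $i\le n$ and a test input $X_{n+1}$, we want an interval that contains the real label $Y_{n+1}$ with a guaranteed marginal probability. The design algorithm is known. The conditional law $P_{Y|X}$ is unknown and arbitrary.

**The problem** Conformal prediction asks how likely the experiment would have been had the test point changed places with a training point. Under feedback the answer depends on $Y_{n+1}$, so the design must be rerun for each candidate label. For real labels and a black-box design this is not a finite computation. Without feedback, the jackknife+ avoids both per-label refitting and sample splitting. We ask whether a method with these two properties, polynomial cost and a finite-sample guarantee exists under arbitrary feedback.

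**Weighted tournaments** Our starting point is the proof for JAW, the weighted jackknife+ of Prinster et al. (2022). Each pair of data points plays a game, and the loser is charged the product of their likelihood ratios. Under feedback, a player can compute its own ratio but not its opponent's. We show that the product can still be covered by two charges, each computed by one player alone. A player forfeits part of a game whenever deleting the opponent changes the design.

*Table 1: Methods that withhold no labels.*

| Method | Feedback | Guarantee | Cost |
|---|---|---|---|
| JAW | none | $1-2\alpha$ | $n$ fits |
| Fannjiang et al. (2022) | one step | $1-\alpha$ | refits for each candidate label |
| Product weights (Section 4) | one step | none | $n$ fits |
| Nair and Janson (2023) | multistep | $1-\alpha$ | design reruns for each candidate label |
| Prinster et al. (2024), exact weights | multistep | $1-\alpha$ | superexponential in the number of steps |
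| **J+F** | multistep | $1-2\alpha$ | $n$ fits and $nT$ design calls |

**Our contributions are the following.**

1. We construct J+F and prove coverage $1-2\alpha$ for batched designs (Theorem 1) and fully sequential designs (Theorem 2). Neither result assumes stability, symmetry or overlap.
2. We bound the cost of the forfeits for stable designs, uniformly in the number of rounds, and prove convergence to the oracle interval (Theorem 3).
3. We show that a cost linear in the instability of the design is unavoidable for black-box methods (Theorem 4).
4. We show that leave-one-out product weights fail even for the design that picks the empirically best arm (Proposition 5).

## 2 Background and related work

### 2.1 Feedback covariate shift

Covariates lie in a standard Borel space $\mathcal X$, and densities are taken with respect to a $\sigma$-finite measure $\nu$. Split $\{1,\dots,n\}$ into consecutive blocks $I_0,I_1,\dots,I_T$ of fixed sizes, with $b_r=|I_r|$. The block $I_0$ holds arbitrary prior data and may be empty. The *history* $H_r$ lists the data in $I_0,\dots,I_r$. In the *batched* model,

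$$
(Z_i)_{i\in I_r}\mid H_{r-1}\ \overset{\text{iid}}{\sim}\ q_r(\cdot\mid H_{r-1})\times P_{Y|X}\quad(1\le r\le T),\qquad Z_{n+1}\mid H_T\sim q_{T+1}(\cdot\mid H_T)\times P_{Y|X}. \tag{1}
$$

One-step FCS is the case $T=1$, $I_0=\emptyset$. In the *sequential* model,

$$
Z_t\mid Z_{<t}\ \sim\ g_t(\cdot\mid Z_{<t})\times P_{Y|X}\qquad(1\le t\le n+1). \tag{2}
$$

The design maps $q_r,g_t$ and the learner $H\mapsto\hat\mu_H$ are known and measurable. Any internal randomness is an independent seed, on which we condition.

We write $H^{-i}$ for $H$ with point $i$ deleted and the other points left in order. The maps $q_r$ and the learner must accept such shortened histories, and they are not told which position was deleted.

### 2.2 Conformal prediction under feedback

Fannjiang et al. (2022) extend the weighted conformal method of Tibshirani et al. (2019) to one-step FCS. Nair and Janson (2023) handle many steps by inverting a Monte Carlo randomization test over the candidate labels.

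Prinster et al. (2024) derive the exact conformal weights for $n_0$ i.i.d. points followed by $t$ adaptive steps, at cost $O(\prod_{j\le t}(n_0+j))$. They identify this cost as the remaining bottleneck and propose truncated weights, which their guarantee does not cover.

Prinster et al. (2023) propose a leave-one-out method for one-step FCS, JAW-FCS, and state a jackknife+-type guarantee for it. We return to it in Section 4.

### 2.3 Jackknife+

Barber et al. (2021) prove coverage $1-2\alpha$ for the jackknife+ by counting games in a tournament. Prinster et al. (2022) replace the count by a sum of products of likelihood ratios. Bhattacharyya et al. (2026) use tournaments to correct approximations of full conformal prediction for exchangeable data.

Gasparin (2026) shows that the jackknife+ statistic is a p\*-value in the sense of Wang (2024), so several such statistics can be averaged without loss. We use this device to combine rounds.

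### 2.4 Coupling and stability

To compare an experiment with its leave-one-out replay, we use the Poisson coupling of Angel and Spinka (2019). Kalavasis et al. (2023) use the same coupling to turn closeness in total variation into identical outputs. Our efficiency proof adapts the second-moment argument of Rogers and Wagner (1978). Liang and Barber (2023) give related stability results for i.i.d. data.

## 3 Proposed approach and theoretical results

### 3.1 J+F: Jackknife+ with forfeits

For $i\in I_r$ with $r\ge1$, and for $s>r$, abbreviate

$$
q_s=q_s(\cdot\mid H_{s-1}),\qquad q_s^{-i}=q_s(\cdot\mid H_{s-1}^{-i}),\qquad \hat\mu_{-i}=\hat\mu_{H_T^{-i}},\qquad R_i=|Y_i-\hat\mu_{-i}(X_i)|.
$$

Define the test ratio, the leave-one-out ratio and the retained fraction by

$$
a_r(x)=\frac{q_{T+1}(x)}{q_r(x)},\qquad v_i=\frac{q_{T+1}^{-i}(X_i)}{q_r(X_i)},\qquad \theta_i(x)=\min\Big\{1,\frac{q_{T+1}^{-i}(x)}{q_{T+1}(x)}\Big\}.
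$$

We set $a_r(x)=\infty$ if $q_r(x)=0$, and $\theta_i(x)=1$ if $q_{T+1}(x)=0$. The effect of point $i$ on later training rounds is measured by

$$
\kappa_i=\prod_{s=r+1}^{T}\frac{\min\{1,\rho_{s,i}\}}{1+\tau_{s,i}},\qquad \rho_{s,i}=\prod_{k\in I_s}\frac{q_s^{-i}(X_k)}{q_s(X_k)}. \tag{3}
$$

Here $\tau_{s,i}$ is any measurable upper bound on the total variation (TV) distance between the $b_s$-fold products of $q_s$ and $q_s^{-i}$. The default is Pinsker's bound $\min\{1,\sqrt{b_s\mathrm{KL}(q_s\|q_s^{-i})/2}\}$. For $r=T$ the product is empty and $\kappa_i=1$.

Fix in advance weights $\lambda_1,\dots,\lambda_T\ge0$ summing to one, and caps $B_r\in(0,\infty)$. For the last round we also allow $B_T=\infty$, with $0\cdot\infty=0$. Put $\gamma_r(x)=\mathbf 1\{a_r(x)<B_r\}$ and

$$
e_r(x)=\frac1{b_r+1}\Big[\frac{a_r}{2}+\sum_{i\in I_r}\Big(\kappa_i(1-\theta_i)v_i+\kappa_i\frac{a_r(1-\theta_i)^2}{2}+(1-\kappa_i)B_r\Big)\Big].
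$$

The terms in the sum are the *forfeits*. The mass of point $i\in I_r$ and the mass at infinity are

$$
\omega_i(x)=\frac{\lambda_r\gamma_r\,\kappa_i\theta_i v_i}{b_r+1},\qquad \omega_\infty(x)=\sum_{r=1}^T\lambda_r(\gamma_re_r+1-\gamma_r). \tag{4}
$$

With sums over $i\notin I_0$, let

$$
p^+(x,y)=\omega_\infty+\sum_i\omega_i\mathbf 1\{y\le\hat\mu_{-i}(x)+R_i\},\qquad p^-(x,y)=\omega_\infty+\sum_i\omega_i\mathbf 1\{y\ge\hat\mu_{-i}(x)-R_i\}.
$$

The J+F interval is

$$
\hat C(x)=\{y:\ p^+(x,y)>\alpha\ \text{ and }\ p^-(x,y)>\alpha\}. \tag{5}
$$

It equals $\mathbb R$ if $\omega_\infty>\alpha$. Otherwise it is bounded (possibly empty), and its endpoints are found by sorting. No fit or design call depends on $x$ or $y$.

**Theorem 1.** *Under (1), for every $P_{Y|X}$, every learner, all design maps and every $\alpha\in(0,1)$,*

$$
\mathbb P\{Y_{n+1}\in\hat C(X_{n+1})\}\ge1-2\alpha .
$$

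**Remark 1.** Take $T=1$, $I_0=\emptyset$ and $B_1=\infty$. Without feedback there are no forfeits, and J+F differs from JAW in two ways only: the ratios are divided by $n+1$ instead of by their sum, and the test point's mass is halved. Avoiding the sum matters under feedback, where the true ratios depend on $Y_{n+1}$.

**Proof sketch** (details in Appendix B.1).

*Setup.* Add one point to batch $r$. Let each of the $b_r+1$ points act in turn as the test point of its own experiment, with all experiments driven by the same randomness.

1. *Replay.* Given a player's history, its experiment is unchanged by deleting opponent $i$ with probability at least $\kappa_i$.
2. *Covering the products.* If both players' experiments are unchanged, they share a fitted model and a design, and their charges cover the product of their true ratios. Otherwise the cap covers it.
3. *Connection to J+F.* Summing over pairs bounds the square of the miscoverage probability by $2\alpha$ times that probability.

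### 3.2 Fully sequential designs

Under (2), fix blocks $I_0,\dots,I_T$ and any *reference* design maps $q_1,\dots,q_{T+1}$. A natural choice freezes the true design at the start of each block. Compute (4) from the reference maps, and set

$$
\gamma(x)=\min\Big\{1,\ \frac{q_{T+1}(x)}{g_{n+1}(x\mid Z_{\le n})}\prod_{r=1}^T\prod_{t\in I_r}\frac{q_r(X_t)}{g_t(X_t\mid Z_{<t})}\Big\}.
$$

*Sequential J+F* is (5) with $\omega_i$ replaced by $\gamma\omega_i$ and $\omega_\infty$ replaced by $\gamma\omega_\infty+1-\gamma$. It returns $\mathbb R$ when $\gamma=0$.

**Theorem 2.** *Under (2), sequential J+F has coverage at least $1-2\alpha$ for every $P_{Y|X}$, every learner, all design maps $g_t$ and all reference maps.*

### 3.3 Efficiency for stable designs

The forfeits are small when no single observation has much influence.

**Assumption S.** One design map $q$ and one learner, both defined on all finite lists of data, are used throughout. There are constants $B,L$ such that, for all $x,H,H'$ and $i$,

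$$
q(x\mid H)<B\,q(x\mid H'),\qquad |\log q(x\mid H)-\log q(x\mid H^{-i})|\le L/|H|.
$$

For example, this holds for $q(x\mid H)\propto q_0(x)\exp\{c\,\hat\mu_H(x)\}$ with $q_0>0$, provided the predictor is uniformly bounded and moves by $O(1/|H|)$ in supremum norm when a point is deleted.

The *oracle interval* $C^*(x)$ is centered at $\hat\mu_{H_T}(x)$. Its half-width is the $(1-\alpha)$-quantile of $|Y_{n+1}-\hat\mu_{H_T}(X_{n+1})|$ given $H_T$.

**Theorem 3.** *Let Assumption S hold. Take $b_r=b\ge2$, $\lambda_r=1/T$ and $B_r=B$ for $1\le r\le T$, with the default $\tau_{s,i}$. In the sequential case take $g_t=q_r=q$ and $|I_0|\ge n/2$.*

*(i) Under (1),*

$$
\mathbb E\,\omega_\infty(X_{n+1})\le\frac{B}{2b}+\frac{3BL}{2n}+\frac{BL}{\sqrt b}.
$$

*Under (2), the expected mass at infinity is at most this bound plus $Lb/\sqrt n$.*

*(ii) Suppose also that $Y\mid X$ has a uniformly bounded density, and that $\sup_{|H|=m}\sup_{i,x}|\hat\mu_H(x)-\hat\mu_{H^{-i}}(x)|\to0$ as $m\to\infty$. Let $b\to\infty$, with $b=o(\sqrt n)$ in the sequential case. Then*

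$$
\mathbb P\{Y_{n+1}\in\hat C(X_{n+1})\,\triangle\,C^*(X_{n+1})\}\to0 .
$$

*In particular, the coverage given $H_T$ tends to $1-\alpha$ in probability.*

Neither the design nor the predictor needs to converge, and $T$ may grow.

### 3.4 Instability must be paid for

Consider one-step FCS with $B_1=\infty$, and put $\varepsilon_i=\mathrm{TV}(q_2,q_2^{-i})$. Then $\mathbb E[1-\theta_i(X_{n+1})\mid H_1]=\varepsilon_i$. If all likelihood ratios are at most $B$, it follows that

$$
\mathbb E[\omega_\infty(X_{n+1})\mid H_1]\le\frac{B}{2(n+1)}+\frac{3B}{2n}\sum_{i=1}^n\varepsilon_i. \tag{6}
$$

We show that a cost linear in the instability is necessary. Let $\mathcal X=\{1,\dots,K\}$ with $q_1$ uniform. A *black-box procedure* receives $K$, the data and $X_{n+1}$. It may randomize, and it may call $q_2$ on finitely many adaptively chosen datasets, real or fabricated. It returns a measurable set $C$.

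**Theorem 4.** *Fix $n$ and $\varepsilon,\pi,\beta\in(0,1)$. Suppose a black-box procedure has coverage at least $1-\beta$ for every $K$, every $P_{Y|X}$ and every permutation-invariant design map. Then for all $\Delta<\infty$ and $\eta>0$ there is an instance in which:*

1. *any two outputs of the design map are within $\varepsilon$ in TV, and all likelihood ratios are at most $1+2\varepsilon/\pi$;*
2. $\mathbb P\{Y_{n+1}\in[0,1]\}\ge1-\pi-\eta$;
3. $\mathbb P\{\mathrm{Leb}(C)>\Delta\}\ge(1-\pi)\varepsilon-(\beta-\pi)-\eta$.

Take $\pi$ just below $\beta$. An interval of length one then has the required coverage. Yet the procedure must return an arbitrarily large set with probability about $(1-\beta)\varepsilon$, however large $n$ is.

## 4 Example: choosing the best arm

For one-step FCS with data $D$, write $w_D=q_2(\cdot\mid D)/q_1$. A natural alternative to forfeits is to use (5) with

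$$
\omega_i\propto w_{D^{-i}}(x)\,w_{D^{-i}}(X_i),\qquad \omega_\infty\propto w_D(x)^2, \tag{7}
$$

normalized to total mass one. We understand (7) to be the weighting of JAW-FCS (Prinster et al., 2023). If so, its guarantee cannot hold without further assumptions. The next result concerns the displayed rule, and nothing in this paper depends on the attribution.

Let $X$ be uniform on $K$ arms, and let $Y\sim\mathrm{Bernoulli}(\pi)$ be independent of $X$. The learner returns each arm's sample mean, with $0$ for an empty arm. The design selects the first arm with the largest sample mean.

**Proposition 5.** *For all $\alpha\in(0,1)$ and $\eta>0$, there are $\pi$, $K$ and $n$ for which rule (7) has coverage below $\eta$.*

In this example, (7) gives weight zero to every observation whose deletion changes the selected arm. Those observations are the evidence that the winner was merely lucky. J+F sends their mass to infinity.

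## 5 Conclusion

The jackknife+ guarantee extends to arbitrary known feedback, without sample splitting or per-label refitting, once the observed instability of the design is charged to the error budget.

The method has limits. Its assumption-free guarantee is marginal, and very unstable designs give unbounded intervals. For $T\ge2$ it needs the bounds $\tau_{s,i}$, which require either an integral over $\mathcal X$ or a known stability constant. Our lower bound concerns one step, and we do not claim that the multistep rates in Theorem 3 are optimal. We have not evaluated the method empirically.

## A Supplementary theoretical results

Call a statistic $p\ge0$ *calibrated* if $\mathbb E[\varphi p]\ge\frac12(\mathbb E\varphi)^2$ for every $[0,1]$-valued function $\varphi$ of the data. This is a form of the p\*-value property, for which parts (a) and (b) below are known (Wang, 2024).

**Lemma A.1.**

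*(a) If $p$ is calibrated, then $\mathbb P\{p\le\alpha\}\le2\alpha$.*

*(b) Convex combinations of calibrated statistics are calibrated.*

*(c) Let $\gamma$ be a $[0,1]$-valued statistic with $\mathbb E[\varphi\gamma p]\ge\frac12(\mathbb E[\varphi\gamma])^2$ for all $\varphi$. Then $\gamma p+1-\gamma$ is calibrated.*

*Proof.* For (a), take $\varphi=\mathbf 1\{p\le\alpha\}$ to get $\alpha\,\mathbb E\varphi\ge\frac12(\mathbb E\varphi)^2$. Part (b) follows by linearity. For (c), put $m_1=\mathbb E[\varphi\gamma]$ and $m_2=\mathbb E[\varphi(1-\gamma)]$. Since $m_1+m_2\le1$,

$$
\mathbb E[\varphi(\gamma p+1-\gamma)]\ge\tfrac12m_1^2+m_2\ge\tfrac12(m_1+m_2)^2.\qquad\square
$$

The next lemma splits a product of two private weights $a,a'$ using shared estimates $u,v$ of them.

**Lemma A.2.** *Define*

$$
c(a,u,v,\ell)=\min\{a,u\}\,v\,\ell+(a-u)_+\,v+\tfrac12(a-u)_+^2 .
$$

*If $a,a',u,v\ge0$ and $\ell,\ell'\in\{0,1\}$ satisfy $\ell+\ell'\ge1$, then*

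$$
c(a,u,v,\ell)+c(a',v,u,\ell')\ge aa'.
$$

*Proof.* Put $m=\min\{a,u\}$, $d=a-m$, $m'=\min\{a',v\}$ and $d'=a'-m'$. Then $aa'=mm'+dm'+d'm+dd'$. Add the four bounds

$$
mm'\le mv\ell+m'u\ell',\qquad dm'\le dv,\qquad d'm\le d'u,\qquad dd'\le\tfrac12(d^2+d'^2).\qquad\square
$$

The last lemma describes the coupling of Angel and Spinka (2019). Let $\Pi$ be a Poisson process on $\mathcal X^b\times(0,\infty)^2$ with intensity $\nu^{\otimes b}\otimes\mathrm{Leb}\otimes\mathrm{Leb}$. For a density $f$ on $\mathcal X^b$, let $\mathrm{sel}_\Pi(f)$ be the point $(\mathbf x,h,t)\in\Pi$ with the smallest $t$ among those with $h\le f(\mathbf x)$.

**Lemma A.3.** *The component $\mathbf x$ of $\mathrm{sel}_\Pi(f)$ has density $f$. For any density $f'$,*

$$
\mathbb P\{\mathrm{sel}_\Pi(f')=\mathrm{sel}_\Pi(f)\mid\mathbf x\}=\frac{\min\{1,f'(\mathbf x)/f(\mathbf x)\}}{1+\mathrm{TV}(f,f')}.
$$

*In particular, the two selections differ with probability at most $2\,\mathrm{TV}(f,f')$.*

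*Proof.* Points under the graph of $f$ arrive at rate one, with independent uniform marks $(\mathbf x,h)$. So $\mathbf x\sim f$, the height $h$ is uniform on $(0,f(\mathbf x))$ given $\mathbf x$, and $t$ is an independent standard exponential.

Points in the region $\{f<h\le f'\}$ arrive independently at rate $\mathrm{TV}(f,f')$. The selections agree exactly when $h\le f'(\mathbf x)$ and $t$ precedes the first such arrival. This gives the formula. Its mean is $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. $\square$

## B Proofs for theoretical results

### B.1 Proof of Theorem 1

The proof has four setup steps (a)–(d) and three main steps.

**(a) Reduction to one round.** Evaluate all weights at $X_{n+1}$. Put $\ell_i=\mathbf 1\{|Y_{n+1}-\hat\mu_{-i}(X_{n+1})|\le R_i\}$ and

$$
p_r=e_r+\frac1{b_r+1}\sum_{i\in I_r}\kappa_i\theta_iv_i\ell_i,\qquad p=\sum_r\lambda_r(\gamma_rp_r+1-\gamma_r).
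$$

Then $p=\omega_\infty+\sum_i\omega_i\ell_i\le p^\pm(X_{n+1},Y_{n+1})$, so miscoverage implies $p\le\alpha$. By Lemma A.1, it suffices to prove

$$
\mathbb E[\varphi p_r]\ge\tfrac12(\mathbb E\varphi)^2 \tag{8}
$$

for each $r$ and each $\varphi=\varphi(H_T,Z_{n+1})\in[0,1]$ that vanishes when $a_r\ge B_r$.

By Jensen's inequality it is enough to prove (8) given $H_{r-1}$. We therefore fix $H_{r-1}$, and with it the density $q_r$.

**(b) Runs with shared randomness.** Choose a measurable $G$ such that $G(x,U)\sim P_{Y|X=x}$ for uniform $U$. For each $s\in\{r+1,\dots,T\}$, draw a Poisson process $\Pi_s$ as in Lemma A.3 with $b=b_s$, and uniforms $(U_i)_{i\in I_s}$. All these *seeds* are independent.

For a list $D$, let $\mathrm{Run}(D)$ be the following history. Batch $r$ is $D$. In each later round $s$, the covariates are selected from $\Pi_s$ using the $b_s$-fold product of the current design, and the labels are $G(X_i,U_i)$.

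**(c) Players.** Let $N=b_r+1$. Draw $W_j=(X'_j,Y'_j)$ for $j\le N$, i.i.d. from $q_r\times P_{Y|X}$ and independent of the seeds. Let $W_{-j}$ and $W_{-jk}$ be the list $W$ with the indicated entries deleted. Put

$$
H^j=\mathrm{Run}(W_{-j}),\qquad a_j=\frac{q_{T+1}(X'_j\mid H^j)}{q_r(X'_j)},\qquad \varphi_j=\varphi(H^j,W_j).
$$

The history $H^j$ has the law of $H_T$ and is independent of $W_j$. Hence, for every $F\ge0$ that vanishes when the test covariate has $q_r$-density zero,

$$
\mathbb E\,F(H_T,Z_{n+1})=\mathbb E[a_jF(H^j,W_j)]. \tag{9}
$$

**(d) Games.** For $k\ne j$, let $H^{j\setminus k}$ be $H^j$ with $W_k$ deleted and the later batches unchanged. Define

$$
u_{jk}=\frac{q_{T+1}(X'_j\mid H^{j\setminus k})}{q_r(X'_j)},\qquad v_{jk}=\frac{q_{T+1}(X'_k\mid H^{j\setminus k})}{q_r(X'_k)}.
$$

Let $\ell_{jk}$ indicate that, under the model fitted to $H^{j\setminus k}$, the absolute residual of $W_j$ is at most that of $W_k$. Let $\kappa_{jk}$ be the quantity (3) for the point $W_k$ in the history $H^j$. Put $c_{jk}=c(a_j,u_{jk},v_{jk},\ell_{jk})$. All of these are functions of $(W,H^j)$.

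For $a>0$ and $\theta=\min\{1,u/a\}$,

$$
c(a,u,v,\ell)=a\big[\theta v\ell+(1-\theta)v+\tfrac12a(1-\theta)^2\big].
$$

Therefore

$$
N a_j\,p_r(H^j,W_j)=\tfrac12a_j^2+\sum_{k\ne j}\big[\kappa_{jk}c_{jk}+(1-\kappa_{jk})B_ra_j\big], \tag{10}
$$

where both sides vanish if $a_j=0$.

*Step 1: Replay.* Fix $j\neq k$. Let $f_s$ and $f'_s$ be the product designs for round $s$ computed from the first $s-1$ rounds of $H^j$ and of $H^{j\setminus k}$, respectively. Define

$$
A_{jk}=\{\mathrm{sel}_{\Pi_s}(f'_s)=\mathrm{sel}_{\Pi_s}(f_s)\text{ for all }r<s\le T\}.
$$

On $A_{jk}$, induction on $s$ shows that $\mathrm{Run}(W_{-jk})$ uses the density $f'_s$ in round $s$, and so produces the same covariates and labels as $H^j$. Thus

$$
H^{j\setminus k}=\mathrm{Run}(W_{-jk})\quad\text{on }A_{jk}. \tag{11}
$$

Given $W$ and the seeds before round $s$, the densities $f_s,f'_s$ are fixed and the seeds of round $s$ are fresh. The joint law of batch $s$ and the agreement indicator for round $s$ is then as follows. The batch is drawn from its usual law. The indicator is a coin with the success probability in Lemma A.3, which depends only on $W$ and the first $s$ rounds of $H^j$.

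Multiplying these conditional laws over $s$ shows that the coins are independent given $(W,H^j)$, with those success probabilities. Since each $\tau$ in (3) bounds the corresponding TV distance,

$$
\mathbb P(A_{jk}\mid W,H^j)\ge\kappa_{jk}.
$$

Set $\chi_{jk}=\mathbf 1_{A_{jk}}\kappa_{jk}/\mathbb P(A_{jk}\mid W,H^j)$, with $0/0=0$. Then $\chi_{jk}\in[0,1]$, it vanishes off $A_{jk}$, and $\mathbb E[\chi_{jk}\mid W,H^j]=\kappa_{jk}$. For $r=T$ we have $\chi_{jk}=1$.

*Step 2: Covering the products.* Define the charge

$$
C_{jk}=\chi_{jk}c_{jk}+(1-\chi_{jk})B_ra_j\ge0 .
$$

Suppose $a_j,a_k<B_r$, and write $\chi=\chi_{jk}$ and $\chi'=\chi_{kj}$.

If $\chi\chi'>0$, then (11) gives $H^{j\setminus k}=H^{k\setminus j}$. Consequently $u_{kj}=v_{jk}$, $v_{kj}=u_{jk}$ and $\ell_{jk}+\ell_{kj}\ge1$. Lemma A.2 then gives $c_{jk}+c_{kj}\ge a_ja_k$.

Moreover, $B_ra_j$ and $B_ra_k$ are both at least $a_ja_k$. So in every case

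$$
C_{jk}+C_{kj}\ge(\chi\chi'+2-\chi-\chi')\,a_ja_k=\big[1+(1-\chi)(1-\chi')\big]a_ja_k\ge a_ja_k .
$$

Recall that $\varphi_j\in[0,1]$ vanishes unless $a_j<B_r$. Hence

$$
\sum_j\varphi_j\Big(\tfrac12a_j^2+\sum_{k\ne j}C_{jk}\Big)\ge\tfrac12\sum_j\varphi_j^2a_j^2+\sum_{j<k}\varphi_j\varphi_k(C_{jk}+C_{kj})\ge\tfrac12\Big(\sum_j\varphi_ja_j\Big)^2. \tag{12}
$$

*Step 3: Connection to J+F.* Take expectations in (12), conditioning the $j$th term on the left on $(W,H^j)$. By Step 1, (10) and (9), the left side has mean $N^2\,\mathbb E[\varphi p_r]$. By Jensen's inequality and (9), the right side has mean at least $\frac12N^2(\mathbb E\varphi)^2$. This proves (8). $\square$

### B.2 Proof of Theorem 2

Let $\mathbb P'$ be the law that agrees with (2) on $I_0$ and then follows (1) with the reference maps. Let $f$ and $f'$ be the densities of $\mathbb P$ and $\mathbb P'$ with respect to $(\nu\times P_{Y|X})^{\otimes(n+1)}$. Then $\gamma=\min\{1,f'/f\}$. With $\gamma'=\min\{1,f/f'\}$, we have $\gamma f=\gamma'f'$.

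By Appendix B.1, the statistic $p$ is calibrated under $\mathbb P'$. So for every $\varphi$,

$$
\mathbb E[\varphi\gamma p]=\mathbb E'[\varphi\gamma'p]\ge\tfrac12(\mathbb E'[\varphi\gamma'])^2=\tfrac12(\mathbb E[\varphi\gamma])^2 .
$$

By Lemma A.1(c), $\gamma p+1-\gamma$ is calibrated under $\mathbb P$. Miscoverage implies that it is at most $\alpha$, and Lemma A.1(a) completes the proof. $\square$

### B.3 Proof of Theorem 3

We use one standard fact. If two densities satisfy $|\log(f'/f)|\le\delta$, then Hoeffding's lemma gives

$$
1=\mathbb E_f\,e^{\log(f'/f)}\le\exp\{-\mathrm{KL}(f\|f')+\delta^2/2\},
$$

so $\mathrm{KL}(f\|f')\le\delta^2/2$. Steps 1–3 treat model (1).

*Step 1: The mass at infinity.* Assumption S gives $a_r,v_i<B$ and $1-\theta_i\le L/n$. Hence

$$
\omega_\infty\le\frac B{2b}+\frac{3BL}{2n}+\frac B{Tb}\sum_i(1-\kappa_i).
$$

Since $|H_{s-1}|\ge(s-1)b$, the fact above gives $\tau_{s,i}\le L/(2(s-1)\sqrt b)$. Also,

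$$
1-\kappa_i\le\sum_{s=r+1}^T\big[(1-\rho_{s,i})_++\tau_{s,i}\big]\qquad(i\in I_r).
$$

Given $H_{s-1}$, the mean of $(1-\rho_{s,i})_+$ is the TV distance that $\tau_{s,i}$ bounds. Therefore

$$
\frac1{Tb}\sum_i\mathbb E(1-\kappa_i)\le\frac1T\sum_{r=1}^T\sum_{s=r+1}^T\frac{L}{(s-1)\sqrt b}\le\frac L{\sqrt b}.
$$

This proves (i) under (1).

*Step 2: The weighted residuals.* For $t\in\mathbb R$, let $F_H(t)$ be the probability that $|Y-\hat\mu_H(X)|\ge t$ under $q(\cdot\mid H)\times P_{Y|X}$. The density bound makes $F_H$ Lipschitz, uniformly in $H$. So

$$
\psi_H(x,y)=F_H(|y-\hat\mu_H(x)|)
$$

is uniform on $[0,1]$ under that law.

For $|H|\in\{n-1,n\}$, deleting a point changes $\log q(\cdot\mid H)$ and $\hat\mu_H$ by $o(1)$ uniformly. The same therefore holds for $F_H$ and $\psi_H$.

Fix a Lipschitz $h:[0,1]\to[0,1]$ and a round $r$, and condition on $H_{r-1}$. Define

$$
\xi(H,z)=\frac{q(x\mid H)}{q_r(x)}\,h(\psi_H(z))-\int_0^1h,\qquad z=(x,y).
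$$

Then $|\xi|\le B$. For fixed $H$, it has mean zero when $z\sim q_r\times P_{Y|X}$. For $|H|\in\{n-1,n\}$, deleting a point from $H$ changes $\xi$ by at most some deterministic $\delta_n\to0$.

Realize $H_T$ as $\mathrm{Run}(W)$, where $W=(W_1,\dots,W_b)$ is now batch $r$ itself. Put

$$
\xi_i=\xi(\mathrm{Run}(W_{-i}),W_i),\qquad \xi_{ik}=\xi(\mathrm{Run}(W_{-ik}),W_i).
$$

Compare the runs from $W$ and $W_{-i}$, or from $W_{-i}$ and $W_{-ik}$. In either case the longer history has at least $(s-1)b/2$ points before round $s$. By Lemma A.3 and Pinsker's inequality, the later batches of the two runs differ with probability at most

$$
d_r=\sum_{s=r+1}^T\frac{2L}{(s-1)\sqrt b},\qquad\text{where}\qquad\frac1T\sum_rd_r\le\frac{2L}{\sqrt b}.
$$

For $k\ne i$, the variable $\xi_{ik}$ does not involve $W_k$, while $\xi_k$ has mean zero given the seeds and $W_{-k}$. Hence

$$
|\mathbb E[\xi_i\xi_k]|=|\mathbb E[(\xi_i-\xi_{ik})\xi_k]|\le B(2Bd_r+\delta_n).
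$$

Also $\mathbb E|\xi(H_T^{-i},W_i)-\xi_i|\le2Bd_r$. Together these give

$$
\mathbb E\Big|\frac1b\sum_{i\in I_r}\xi(H_T^{-i},Z_i)\Big|\le2Bd_r+\sqrt{B^2/b+2B^2d_r+B\delta_n}.
$$

Average over $r$, using concavity of the square root. With $V_i=F_{H_T^{-i}}(R_i)$, we obtain $(Tb)^{-1}\sum_iv_ih(V_i)\to\int_0^1h$ in $L^1$. Approximating indicators by Lipschitz functions and using monotonicity in $u$,

$$
\sup_{u\in[0,1]}\Big|\frac1{Tb}\sum_iv_i\mathbf 1\{V_i\le u\}-u\Big|\to0\quad\text{in probability}. \tag{13}
$$

*Step 3: Comparison with the oracle.* Take $x=X_{n+1}$. Since $1-\kappa_i\theta_i=(1-\kappa_i)+\kappa_i(1-\theta_i)$,

$$
\sum_i\Big|\omega_i-\frac{v_i}{Tb}\Big|\le\omega_\infty+\frac B{b+1},
$$

which tends to zero in probability by Step 1.

Put $t_i=y-\hat\mu_{-i}(x)$. The event $R_i\ge t_i$ implies $V_i\le F_{H_T^{-i}}(t_i)$, and it is implied by $V_i<F_{H_T^{-i}}(t_i)$. Moreover, $F_{H_T^{-i}}(t_i)=F_{H_T}(y-\hat\mu_{H_T}(x))+o(1)$ uniformly in $i$ and $y$. So (13) yields

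$$
\sup_y\big|p^+(x,y)-F_{H_T}(y-\hat\mu_{H_T}(x))\big|\to0\quad\text{in probability}.
$$

The same holds for $p^-$ with the argument of $F_{H_T}$ negated. Therefore $\min\{p^+,p^-\}-\psi_{H_T}$ tends to zero in probability at $Z_{n+1}$.

Up to its endpoints, $C^*(x)=\{y:\psi_{H_T}(x,y)>\alpha\}$. Since $\psi_{H_T}(Z_{n+1})$ is uniform given $H_T$, this proves (ii) under (1).

*Step 4: The sequential model.* Let $\mathbb P'$ be as in Appendix B.2. For $t\in I_r$ with $r\ge1$, the list $H_{r-1}$ arises from $Z_{<t}$ by at most $b$ deletions, each from a list of size at least $n/2$. Hence $|\log(g_t/q_r)|\le2bL/n$.

There are at most $n/2$ such steps, and the two test designs coincide. The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P')\le b^2L^2/n$, so

$$
\mathbb E(1-\gamma)=\mathrm{TV}(\mathbb P,\mathbb P')\le Lb/\sqrt n .
$$

Since $\mathbb E[\gamma\omega_\infty]\le\mathbb E'\omega_\infty$, part (i) follows from Step 1. If $b=o(\sqrt n)$, then $\gamma\to1$ in probability and the convergence in Step 3 transfers from $\mathbb P'$ to $\mathbb P$. This gives (ii). $\square$

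### B.4 Proof of Theorem 4

We draw the instance at random. Let $S$ and $S'$ be independent subsets of $\mathcal X$, each containing every point independently with probability $\pi$. Fix $\Gamma>\Delta$. Given these sets, draw independent values $y(x)$, uniform on $[2,2+\Gamma]$ for $x\in S$ and on $[0,1]$ otherwise. The labels are $Y=y(X)$.

For $A\subseteq\mathcal X$, let

$$
Q_A=(1-\varepsilon)\,\mathrm{Unif}(\mathcal X)+\varepsilon\,\mathrm{Unif}(A)\quad\text{if }|A|\ge\pi K/2,
$$

and let $Q_A=\mathrm{Unif}(\mathcal X)$ otherwise.

Call a dataset $D$ *authentic* if it consists of $n$ pairs $(x,y(x))$ with distinct covariates, and write $\mathcal X_D$ for its set of covariates. We define two design maps. Both return $\mathrm{Unif}(\mathcal X)$ on inauthentic datasets and $Q_{A(D)}$ on authentic ones, where

- in world 0, $A(D)=S'$;
- in world 1, $A(D)=(S'\cap\mathcal X_D)\cup(S\setminus\mathcal X_D)$.

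Both maps are permutation invariant and satisfy property 1.

*Step 1: The worlds are indistinguishable.* Let $D$ be the training data. Condition on the event $E$ that its covariates are distinct, which has probability tending to one as $K\to\infty$.

In both worlds, $A=A(D)$ is a Bernoulli$(\pi)$ subset independent of $D$, and $X_{n+1}\sim Q_A$. So the *view*, consisting of $D$, $A$, $X_{n+1}$ and the procedure's seed, has the same law in both.

Simulate the procedure from the view. Answer $Q_A$ to calls on $D$ or its reorderings, and $\mathrm{Unif}(\mathcal X)$ to all other calls. Given the view, each $y(x)$ with $x\notin\mathcal X_D$ has an atomless law in either world. So almost surely no simulated call contains such a pair $(x,y(x))$, and every simulated answer is correct.

Thus, on $E$, the output $C$ is almost surely the same function of the view in both worlds.

*Step 2: Validity in world 1 forces large sets.* Given a view with $X_{n+1}\in A\setminus\mathcal X_D$, the label $Y_{n+1}$ is uniform on an interval of length $\Gamma$. Averaging the coverage guarantee over instances,

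$$
\beta\ge\mathbb P(E)\,(1-\Delta/\Gamma)\;\mathbb P\{X_{n+1}\in A\setminus\mathcal X_D,\ \mathrm{Leb}(C)\le\Delta\mid E\}.
$$

As $K\to\infty$, we have $\mathbb P\{X_{n+1}\in A\setminus\mathcal X_D\mid E\}\to\varepsilon+(1-\varepsilon)\pi$. By Step 1, in both worlds,

$$
\liminf_{K\to\infty}\mathbb P\{\mathrm{Leb}(C)>\Delta\}\ge(1-\pi)\varepsilon+\pi-\frac{\beta}{1-\Delta/\Gamma}.
$$

*Step 3: Fixing an instance of world 0.* In world 0 the design favors $S'$, which is independent of $S$. By the law of large numbers, the probability that $Y_{n+1}\notin[0,1]$, given the instance, tends to $\pi$ in probability. So the instances violating property 2 have vanishing probability.

Take $\Gamma$ large and then $K$ large. By Step 2, one of the remaining instances satisfies property 3. $\square$

### B.5 Proof of Proposition 5

Take $n=mK$ for a fixed integer $m$, and let $K\to\infty$. Call an arm *perfect* if it is nonempty and all its labels equal one.

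For fixed $J$, the numbers of ones and zeros in the first $J$ arms converge jointly to independent Poisson variables with means $m\pi$ and $m(1-\pi)$. In the limit, each arm is perfect with the same positive probability. Letting $J\to\infty$, a perfect arm exists with probability tending to one. The size $N$ of the first perfect arm converges in law to a Poisson$(m\pi)$ variable $N_m$ conditioned to be positive.

The design selects this arm, which we call $x$. Suppose $N>1/\alpha$, so that $N\ge2$.

- If $X_i=x$, deleting $i$ leaves $x$ the first perfect arm. Point $i$ has unnormalized weight $K^2$ in (7), with $\hat\mu_{-i}(x)=1$ and $R_i=0$.
- If $X_i\ne x$, point $i$ has weight zero, because $w_{D^{-i}}$ is supported on a single arm.

The unnormalized mass at infinity is also $K^2$, so its normalized mass is $1/(N+1)<\alpha$. The interval is therefore contained in $\{1\}$. Hence

$$
\limsup_{K\to\infty}\mathbb P\{Y_{n+1}\text{ is covered}\}\le\pi+\mathbb P\{N_m\le1/\alpha\}.
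$$

Choose $\pi<\eta/3$, then $m$ so large that the last probability is below $\eta/3$, and finally $K$ large. $\square$
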